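# Bagged filters and the cost of valid sample paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bagged filter estimates the likelihood for $U$ interacting units by attaching local weights to simulated trajectories. It never edits a trajectory, so its particles obey every constraint of the model. We ask what this property costs. We consider all algorithms that extend stored trajectories with at most $M$ simulator calls per observation time and then weight them arbitrarily. For Brownian motion with a well-conditioned circulant covariance and Gaussian measurements, the smallest $M$ giving bounded long-run log likelihood error per observation has order $\sqrt{U/\log U}$. A new bagged filter attains this rate. We then study an unstable linear Gaussian chain with a fixed, arbitrarily weak, one-sided coupling, observed at $N\ge C\log U$ times. Whatever the data, every such algorithm loses track of them with high probability unless $M$ is at least of order $\min\{UN/\log^2(UN),\,e^{cU}\}$. For the zero dataset, this is sharp up to logarithmic factors and the constant $c$. For the same dataset, order $U\log(UN)$ calls suffice without coupling, and order $\log(UN)$ calls suffice if trajectories may be spliced.

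## 1 Introduction

Particle filters with global weights can need a number of particles exponential in the size of the system (Bengtsson et al., 2008; Snyder et al., 2015; Surace et al., 2019). The usual remedy for this curse of dimensionality (COD) is to update different regions separately. The block particle filter does so by splicing together pieces of different particles (Rebeschini and van Handel, 2015; Ning and Ionides, 2023; Ning, 2026). Splicing can create states that the model would not produce (Robert and Künsch, 2016).

Ionides et al. (2023) proposed bagged filters, which localize only the weights, so that every particle remains a valid sample path of the model. Their unadapted bagged filter (UBF) uses independent simulations and avoids COD under mixing and boundedness assumptions. When such simulations drift away from the data, they turn to an adapted bagged filter (ABF), optionally with intermediate resampling (ABF-IR; see also Park and Ionides, 2020). Their guarantee for the adapted filters requires accurate simulation conditional on the entire next observation, and for ABF this has exponential cost. That leaves open whether a better scheme of selection and weighting could keep valid paths at a cost independent of the dimension.

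Existing lower bounds do not answer this question. The collapse results above concern global weights. Golowich et al. (2026) prove a slowly growing lower bound, in the time horizon, for myopic particle methods that sample a joint distribution. A bagged filter has an easier task: each observation must be explained by some particle, and a different particle may be used for every observation. The closest idea we know is the data-rate theorem of control theory (Nair and Evans, 2004; Tatikonda and Mitter, 2004), which gives the information rate needed to stabilize one linear system. Choosing among $M$ simulations resembles a control channel of rate $\log M$. Here, however, no single trajectory has to be stable, and we must bound what an ensemble can achieve by sharing the work.

Sec. 2 defines the class of valid filters and bounds the fraction of observations that they can explain. Sec. 3 treats the correlated Brownian motion example of Ionides et al. (2023). There, the optimal number of simulations per observation time is neither bounded nor exponential: it has order $\sqrt{U/\log U}$. Sec. 4 gives a weakly coupled unstable model in which that number must grow almost in proportion to the size of the whole dataset, until it becomes exponential in $U$. Complete proofs are in the supplement, Secs. S1–S4.

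## 2 Valid filters

Let $\boldsymbol X_n=X_{1:U,n}$, $n\in0{:}N$, be a Markov process with a fixed initial value. Given this process, the observations $Y_{u,n}$ are independent with densities $f_{Y_{u,n}|X_{u,n}}$. The data are $y^*_{u,n}$ and their log likelihood is $\ell$. To allow intermediate resampling, we suppose that the process is Markov on the finer grid $\{0,1/S,2/S,\dots,N\}$ and that one simulator call advances it by $1/S$. The case $S=1$ has no intermediate resampling.

> **A valid filter of width $M$.**
>
> **algorithm:** Store the path consisting of $\boldsymbol X_0$ alone. Repeatedly choose a stored path, extend it by one fresh draw from the simulator, and store the extension as well. At most $M$ stored paths may end at any one time. Write $\mathcal P_n$ for the endpoints of those ending at time $n$.
>
> **output:** $\ell^{\rm MC}=\sum_{u,n}\ell^{\rm MC}_{u,n}$, where
> $$\ell^{\rm MC}_{u,n}=\log\sum_{\boldsymbol x\in\mathcal P_n}w_{u,n}(\boldsymbol x)\,f_{Y_{u,n}|X_{u,n}}(y^*_{u,n}\mid x_u),$$
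> and the weights $w_{u,n}(\cdot)$ are nonnegative with sum one.

The choices and weights may depend on the model, all the data, all earlier draws and auxiliary randomness. Thus lookahead, backtracking, ideal guide functions and interaction between replicates are all permitted. With $\mathcal I$ replicates and $J$ particles per replicate, UBF, ABF and ABF-IR are valid filters of widths $\mathcal I$, $\mathcal IJ$ and $2\mathcal IJ$. The bootstrap particle filter is also valid, with $w_{u,n}$ proportional to the product of the measurement densities of units $1{:}u-1$. Block particle filters and ensemble Kalman filters are not valid in this sense.

Our bounds involve the *selection rate*
$$R=S\log(eM).$$
When the measurement errors are $\mathcal N[0,\tau^2]$, any choice of weights gives
$$\ell^{\rm MC}_{u,n}\le-\log\big(\sqrt{2\pi}\,\tau\big)-\frac1{2\tau^2}\min_{\boldsymbol x\in\mathcal P_n}(x_u-y^*_{u,n})^2.\tag{1}$$
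For a lower bound on the error, it is therefore enough to show that many observations have no particle near them.

### 2.1 Coverage theory

Fix the data, a time $n$, and a target set $E_u$ for each unit. The *coverage* $\Gamma_n$ is the fraction of units $u$ for which some $\boldsymbol x\in\mathcal P_n$ has $x_u\in E_u$. Set $s_k=2^k-1$, choose $K$ with $s_K\le n$, and define
$$h_{u,k}(\boldsymbol x)=\mathbb P\big[X_{u,n}\in E_u\mid \boldsymbol X_{n-s_k}=\boldsymbol x\big].$$
The first assumption measures how quickly a unit becomes unpredictable. The second measures dependence between units.

**Assumption C1.** There are constants $q_k>0$ such that $h_{u,k}(\boldsymbol x)\le q_k$ for all $u$, $\boldsymbol x$ and $k\in0{:}K$.

**Assumption C2.** For each $k<K$ there is a $\kappa_k\ge1$ such that, for all $\theta\ge0$ and conditionally on any value of $\boldsymbol X_{n-s_{k+1}}$,
$$\mathbb E\prod_u e^{\theta h_{u,k}(\boldsymbol X_{n-s_k})}\le\prod_u\Big(\mathbb E\, e^{\kappa_k\theta h_{u,k}(\boldsymbol X_{n-s_k})}\Big)^{1/\kappa_k}.$$

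**Theorem 1.** *Under Assumptions C1 and C2, every valid filter of width $M$ satisfies*
$$\mathbb E\,\Gamma_n\le M\bigg(\sqrt{q_K}+\sqrt{\frac{2R}{U}}\;\sum_{k=0}^{K-1}\sqrt{2^k\kappa_kq_k}\bigg)^2.\tag{2}$$

*Proof.* See Sec. S1. Along each stored path we follow the expected number of targets that it would hit without further selection. We bound how much selection can raise the square root of this number in each dyadic interval before time $n$. ∎

**Proposition 1.** *Assumption C2 holds in each of the following cases.*

*(a) The units are independent, and $\kappa_k=1$.*

*(b) The units are the vertices of a graph. Each $X_{u,n}$ is a function of the states of $u$ and its neighbors at time $n-1$ and of its own independent noise variable. Here $\kappa_k$ is the largest size of a ball of radius $2s_{k+1}$.*

*(c) The process is a Brownian motion with covariance $\Sigma\le\kappa\,\mathrm{diag}(\Sigma)$, and $\kappa_k=\kappa$.*

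In case (b), with bounded degree and fixed $M$, $S$ and $K$, the bound is $Mq_K+O(U^{-1/2})$. The leading term is the union bound for $M$ simulations that undergo no selection during the last $s_K$ steps. If $q_K\to0$ uniformly in $U$ and $n$, the coverage of any filter with fixed $M$ and $S$ therefore tends to zero as $U,n\to\infty$.

## 3 The tethered bagged filter (TBF)

Theorem 1 gives the correct order for the following model.

**Assumption D.** The latent process is a Brownian motion started at zero. Its covariance per unit time, $\Sigma$, is circulant with eigenvalues in $[\sigma_-^2,\sigma_+^2]$, where $\sigma_->0$. The measurement errors are independent $\mathcal N[0,\tau^2]$, and the data are drawn from the model.

The example of Ionides et al. (2023, Sec. 4.1) has $\Sigma=\Omega\Omega^T$ with $\Omega_{u,v}=\rho^{d(u,v)}$, where $d$ is distance on the circle. For $|\rho|<1$, the eigenvalues of $\Omega$ are within $O(|\rho|^{U/2})$ of values of $(1-\rho^2)/(1-2\rho\cos\omega+\rho^2)$. Hence Assumption D holds for all large $U$, with $\sigma_\pm$ independent of $U$.

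Our algorithm runs a few ABF replicates, called *tethers*. They have far too few particles for accurate adapted simulation, but they stay within a distance of order $\sqrt{U/\log J}$ of their targets in each unit. We periodically launch UBF replicates from the tethers and use only these replicates in the estimate. The tethers follow shifted copies of the data, so that the replicates also reach units whose latent state has moved unusually far.

> **TBF. Tethered bagged filter** ($S=1$).
>
> **input:** simulator and measurement density; data; integers $L,J,T,\mathcal I$; number of lags $b$, with $1\le b\le T$
>
> **tethers:** For $k\in-L{:}L$, set $\boldsymbol X^{(k)}_0=\boldsymbol 0$. At time $n$, draw $J$ proposals from $\boldsymbol X^{(k)}_{n-1}$. Choose one as $\boldsymbol X^{(k)}_n$, with probability proportional to $\prod_uf_{Y_{u,n}|X_{u,n}}(y^*_{u,n}+k\sqrt T\mid x_u)$.
>
> **replicates:** At each time $t\in\{0,T,2T,\dots\}$, launch a batch of $\mathcal I$ replicates. Each independently chooses $k$ with probability $\pi_k\propto2^{-|k|}$ and is simulated from $\boldsymbol X^{(k)}_t$ for $3T$ steps, without selection.
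>
> **output:** At time $n$, use the batch with $T\le n-b-t<2T$, or the first batch if $n<T+b$. Take $w_{u,n}$ proportional to the product of the replicate's measurement densities on $B_{u,n}=\{(u,n-j):1\le j\le b,\ j<n\}$.

Given $M\ge50$ and a constant $C_0\ge b$, we set
$$L=\lceil\log M\rceil,\qquad J=\Big\lfloor\frac M{4L+2}\Big\rfloor,\qquad \mathcal I=\Big\lfloor \frac M6\Big\rfloor,\qquad T=\Big\lceil\frac{C_0U}{\log J}\Big\rceil.\tag{3}$$
Then $J\ge2$, and TBF is a valid filter of width $(2L+1)J+3\mathcal I\le M$. It uses neither transition densities nor future data.

### 3.1 TBF theory

In this section, positive constants $c$ and $C$ depend only on $\sigma_\pm$, $\tau$ and $b$. Expectations include the randomness of the data.

**Theorem 2.** *Under Assumption D, for all $U$, $N$ and $S$, every valid filter of width $M$ satisfies*
$$\frac{\mathbb E[\ell-\ell^{\rm MC}]}{UN}\ge\frac{c}{M^2}\min\Big\{N,\ \frac U{S\log(eM)}\Big\}-C.\tag{4}$$

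*Proof.* See Sec. S2. Theorem 1 shows that a fixed fraction of the observations have no particle within a distance of order $M^{-1}\min\{N,U/R\}^{1/2}$. We then apply (1). ∎

Write $\ell^B=\sum_{u,n}\log f_{Y_{u,n}|Y_{B_{u,n}}}(y^*_{u,n}\mid y^*_{B_{u,n}})$. This localized log likelihood is the limit of UBF as its number of replicates tends to infinity.

**Theorem 3.** *Suppose Assumption D and $50\le M\le U$. There is a $C_0$, depending only on $\sigma_\pm$, $\tau$ and $b$, for which TBF with the settings (3) satisfies*
$$\limsup_{N\to\infty}\frac{\mathbb E|\ell^{\rm MC}-\ell|}{UN}\le C\Big(1+\frac U{M^2\log M}\Big).\tag{5}$$
*Moreover, along any sequence with $U\to\infty$, $M\le U$ and $M^2\log M/U\to\infty$,*
$$\limsup_{N\to\infty}\frac{\mathbb E|\ell^{\rm MC}-\ell^B|}{UN}\longrightarrow0.\tag{6}$$

*Proof.* See Sec. S3. A drift argument controls the Euclidean error of each tether, and a symmetry converts this into a sub-Gaussian bound for each unit. The density of a replicate near an observation then has order $T^{-1/2}$, so order $\sqrt T$ replicates suffice. ∎

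For $S=1$, the bounds (4) and (5) match up to constants. If $M$ is of smaller order than $\sqrt{U/\log U}$, the long-run error per observation diverges for every valid filter. If $M\le U$ is of larger order, the Monte Carlo error of TBF vanishes and only the localization bias remains. With intermediate resampling, (4) shows that a bounded width and bounded long-run error require $S$ to be at least of order $U$, whatever the guide function.

This cost is due to validity. Consider the filter that draws two proposals per step and chooses between them separately in each unit, using that unit's measurement weight. Each coordinate is then a one-dimensional tether with $J=2$, whose error has a bounded second moment by Lemma 2 in Sec. S3. Averaging the two measurement densities gives $\mathbb E|\ell^{\rm MC}-\ell|\le CUN$ for all $U$ and $N$.

## 4 Example: a weakly coupled unstable chain

For independent units, one can always run a separate particle filter for each unit, simulating the whole system but weighting only that unit. This valid filter pays a factor of $U$. We now show that arbitrarily weak coupling can make the cost much greater. Let
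$$X_{u,n}=\lambda X_{u,n-1}+\rho X_{u-1,n-1}+\xi_{u,n},\qquad \lambda>1,\quad 0\le\rho\le1,\tag{7}$$
with $X_{u,0}=X_{0,n}=0$, independent standard normal $\xi_{u,n}$, and $\mathcal N[0,\tau^2]$ measurement errors. If $S>1$, the first call in each interval applies the linear map, and $\xi_{u,n}$ is added in $S$ independent increments of variance $1/S$.

This model appears favorable for adaptation. Given $\boldsymbol X_{n-1}$ and $\boldsymbol Y_n$, the units are independent, and their conditional mean is a contraction in $\boldsymbol X_{n-1}$ whenever $\tau^2(\lambda+\rho)<1+\tau^2$.

**Theorem 4.** *There is a constant $C$, depending only on $\lambda$, with the following property. Consider model (7) with $\rho>0$, any dataset, and any valid filter of width $M$. Suppose that*
$$N\ge C\big\{\log(eU)+R\log(e/\rho)\big\}.\tag{8}$$
*Then, with probability at least $1-2e^{-N}$, among the pairs $(u,n)$ with $n>N/2$ the fraction satisfying*
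$$\min_{\boldsymbol x\in\mathcal P_n}|x_u-y^*_{u,n}|\le\lambda^{N/12}$$
*is at most*
$$C\Big(\frac{MR^2}{UN}+\frac RU\Big).\tag{9}$$

*Proof.* See Sec. S4. A path can have a descendant near a future observation only if its current state lies in a certain slab. A determinant calculation shows that selection at rate $R$ can place one path in only $O(R^2)$ of these slabs, apart from those for the first $O(R)$ units. There are order $UN$ slabs to be served at the same time. ∎

Fix $\rho>0$, take $S=1$, and let $N\ge C'\log(eU)$ for a large constant $C'=C'(\lambda,\rho)$. There is a $c>0$ such that, whenever
$$M\le c\,\min\Big\{\frac{UN}{\log^2(eUN)},\ e^{cU}\Big\},\tag{10}$$
condition (8) holds and (9) is at most $1/2$. By (1), with probability at least $1-2e^{-N}$,
$$\frac{\ell^{\rm MC}}{UN}\le-\log\big(\sqrt{2\pi}\,\tau\big)-\frac{\lambda^{N/6}}{8\tau^2}.$$

The true likelihood is far larger. The variance of each observation given all preceding ones lies between $\tau^2$ and $1+\tau^2(1+\lambda^2+\rho^2)$. The upper bound comes from the predictor $\lambda Y_{u,n-1}+\rho Y_{u-1,n-1}$. Thus $|\ell|=O(UN)$ for the zero dataset, and $\mathbb E|\ell|=O(UN)$ for data drawn from the model. In both cases, a non-valid filter that resets its state to the last observation has expected error $O(UN)$ with one call per step.

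**Proposition 2.** *Consider model (7) with $S=1$ and $y^*\equiv0$. There is a constant $C=C(\lambda)$ such that each of the following can place a particle within distance $1$ of every observation, with probability at least $0.99$:*

*(a) a valid filter of width $CUN\log(eUN)$;*

*(b) a valid filter of width $e^{CU}\log(eN)$;*

*(c) when $\rho=0$, a valid filter of width $CU\log(eUN)$;*

*(d) a filter that splices units together and makes $C\log(eUN)$ calls per step.*

*On this event, putting all the weight on the nearest particle gives $|\ell^{\rm MC}-\ell|=O(UN)$.*

Parts (a) and (b) show that (10), as a bound valid for every dataset, is sharp up to logarithmic factors and the constant in the exponent.

For a comparison, ask for a width of the form $m(U)\log(eN)$ that tracks the zero dataset for every $N$, with $S=1$. Splicing allows $m(U)=O(\log U)$. A valid filter allows $m(U)=O(U\log U)$ when $\rho=0$. For every fixed $\rho>0$, taking $N=\lceil e^{cU}\rceil$ in (10) shows that a valid filter needs $m(U)$ to be exponential in $U$.

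## 5 Discussion

The dependence on dimension in the adapted bagged filters cannot in general be removed by changing the neighborhoods, weights or selection rule. It is already forced by the decision to use valid sample paths. Its size depends on the dynamics. For Brownian motion it is mild, because weak adaptation keeps the ensemble close enough for local weights to work. For the unstable chain, the number of trajectories must be nearly the number of observations, unless the selection rate is of order $U$.

Our examples have unbounded, nonstationary latent processes and Gaussian measurement densities. They do not satisfy the assumptions under which Ionides et al. (2023) show that UBF avoids COD, so there is no conflict with that theorem. Theorem 4 uses linearity and one-sided coupling, and we have not proved an analogue for bounded chaotic systems. Our constants are not optimized, and we make no claim about the numerical performance of TBF at moderate sizes.

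The lower bounds concern weighted averages of measurement densities. They leave room for methods that keep valid paths but fit a model to them, or that edit particles in a way that respects the constraints of a particular system.

## References

Bengtsson, T., Bickel, P., and Li, B. (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections*, 2:316–334.

Biggins, J. D. (1977). Chernoff's theorem in the branching random walk. *Journal of Applied Probability*, 14:630–636.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

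Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525.

Ionides, E. L., Asfaw, K., Park, J., and King, A. A. (2023). Bagged filters for partially observed interacting systems. *Journal of the American Statistical Association*, 118:1078–1089. arXiv:2002.05211.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43:413–436.

Ning, N. (2026). Twisted block particle filters: A local particle-system change of measure for high-dimensional state-space models. arXiv:2611.28848.

Ning, N. and Ionides, E. L. (2023). Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality. *Journal of Machine Learning Research*, 24(82):1–76.

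Park, J. and Ionides, E. L. (2020). Inference on high-dimensional implicit dynamic models using a guided intermediate resampling filter. *Statistics and Computing*, 30:1497–1522.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25:2809–2866.

Robert, S. and Künsch, H. R. (2016). Localization in high-dimensional Monte Carlo filtering. arXiv:1610.03701.

Snyder, C., Bengtsson, T., and Morzfeld, M. (2015). Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review*, 143:4750–4761.

Surace, S. C., Kutschireiter, A., and Pfister, J.-P. (2019). How to avoid the curse of dimensionality: Scalability of particle filters with and without importance weights. *SIAM Review*, 61:79–91.

Tatikonda, S. and Mitter, S. (2004). Control under communication constraints. *IEEE Transactions on Automatic Control*, 49:1056–1068.

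---

# Supplement

## S1 The coverage bound: Proof of Theorem 1

We begin with a form of the first moment bound for branching random walks (Biggins, 1977). For a function $\varphi\ge0$ on paths ending at time $t$, let $Z_t(\varphi)$ be its sum over all such paths that the filter ever stores.

**Lemma 1.** *For grid times $s\le t$, let $\varphi_s$ be the conditional expectation of $\varphi$ under the model, given the path up to time $s$. Then*
$$\mathbb EZ_t(\varphi)\le M^{S(t-s)}\,\mathbb EZ_s(\varphi_s).$$

*Proof.* First take $s=t-1/S$. Consider the $j$th call that produces a path ending at $t$, if this call is made. Given everything before the call, its expected contribution to $Z_t(\varphi)$ is $\varphi_s$ evaluated at the parent path. The parent is stored, so this value is at most $Z_s(\varphi_s)$. Take expectations and sum over $j\le M$. The general case follows by iteration. ∎

*Proof of Theorem 1.* Let $H_k=\sum_uh_{u,k}$ and $\beta_k=\kappa_kq_k$. Work first under the model, conditionally on $\boldsymbol X_{n-s_{k+1}}=\boldsymbol x$. By the Markov property, $H=H_k(\boldsymbol X_{n-s_k})$ has mean $\mu=H_{k+1}(\boldsymbol x)$. For $0\le h\le q_k$, convexity gives
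$$e^{\kappa_k\theta h}\le1+\frac h{q_k}\big(e^{\beta_k\theta}-1\big).$$
Assumptions C1 and C2 therefore yield
$$\mathbb Ee^{\theta H}\le\exp\big\{\mu(e^{\beta_k\theta}-1)/\beta_k\big\}.$$
For $z>\mu>0$, choose $\theta$ with $e^{\beta_k\theta}=\sqrt{z/\mu}$. Since $\log\sqrt{z/\mu}\ge1-\sqrt{\mu/z}$, Markov's inequality gives
$$\mathbb P[H\ge z]\le\exp\big\{-(\sqrt z-\sqrt\mu)^2/\beta_k\big\}.\tag{S1}$$
This also holds when $\mu=0$, since then $H=0$ almost surely.

Let $D_k$ be the maximum, over stored paths ending at time $n-s_k$, of
$$\beta_k^{-1}\Big(\sqrt{H_k(\boldsymbol x_{n-s_k})}-\sqrt{H_{k+1}(\boldsymbol x_{n-s_{k+1}})}\Big)_+^2.$$
At most $M$ paths end at time $n-s_{k+1}$, and $s_{k+1}-s_k=2^k$. Lemma 1 and (S1) give $\mathbb P[D_k\ge a]\le M^{S2^k+1}e^{-a}$ for $a>0$. Integrating,
$$\mathbb ED_k\le(S2^k+1)\log M+1\le2^{k+1}R.$$

Every initial segment of a stored path is stored, and $H_K\le Uq_K$. Telescoping along each path ending at $n$ gives
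$$\max_{\boldsymbol x\in\mathcal P_n}\sqrt{H_0(\boldsymbol x)}\le\sqrt{Uq_K}+\sum_{k<K}\sqrt{\beta_kD_k}.$$
Now $H_0(\boldsymbol x)$ counts the units with $x_u\in E_u$, so $U\Gamma_n\le M\max_{\mathcal P_n}H_0$. The triangle inequality in $L^2$ proves (2). ∎

*Proof of Proposition 1.* Part (a) is immediate.

For (b), given $\boldsymbol X_{n-s_{k+1}}$, the variable $h_{u,k}(\boldsymbol X_{n-s_k})$ depends only on noise at units within distance $s_{k+1}$ of $u$. Greedily color the units with $\kappa_k$ colors so that units of the same color are more than $2s_{k+1}$ apart. As in Janson (2004), apply Hölder's inequality across colors and independence within each color.

For (c), $h_{u,k}$ depends only on coordinate $u$. We use Theorem 1(i) of Chen et al. (2015): if a Gaussian vector $\boldsymbol Z$ has covariance $\Sigma'\le\kappa\,\mathrm{diag}(\Sigma')$, then $\mathbb E\prod_ug_u(Z_u)\le\prod_u\big(\mathbb Eg_u(Z_u)^\kappa\big)^{1/\kappa}$ for all measurable $g_u\ge0$. Apply this with $\Sigma'=2^k\Sigma$. ∎

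## S2 The Brownian lower bound: Proof of Theorem 2

The density of the observations is at most $(2\pi\tau^2)^{-UN/2}$. Also, $-\mathbb E\ell$ is their differential entropy. Differencing in time preserves volume, and each difference has variance at most $\sigma_+^2+2\tau^2$. Subadditivity of entropy therefore gives
$$\mathbb E\ell\ge-CUN,\qquad\text{and hence}\qquad\mathbb E|\ell|\le CUN.\tag{S2}$$
Set $T_*=\min\{N/2,U/R\}$. By (1) and (S2), the bound (4) holds whenever $T_*/M^2$ is below any fixed constant. We may thus assume that $T_*/M^2$ is large.

Condition on the data. Fix $n\ge N/2$ and $r\ge1$, and take $E_u=[y^*_{u,n}-r,\,y^*_{u,n}+r]$. Bounding the Gaussian density shows that C1 holds with $q_k=Cr2^{-k/2}$. Proposition 1(c) gives C2 with $\kappa_k=\sigma_+^2/\sigma_-^2$.

Let $K$ be the largest integer with $s_K\le T_*$, so that $T_*/2\le2^K\le2T_*$. Since $R/U\le1/T_*$, Theorem 1 gives
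$$\mathbb E\Gamma_n\le CMr\big(2^{-K/4}+T_*^{-1/2}2^{K/4}\big)^2\le C_1Mr/\sqrt{T_*}.$$
Choose $r=\sqrt{T_*}/(2C_1M)$, which is at least $1$ because $T_*/M^2$ is large. Then $\mathbb E\Gamma_n\le1/2$ for at least $N/2$ values of $n$. By (1),
$$\mathbb E\ell^{\rm MC}\le UN\Big\{-\log\big(\sqrt{2\pi}\,\tau\big)-\frac{r^2}{8\tau^2}\Big\}.$$
Together with (S2), this proves (4). ∎

## S3 TBF accuracy: Proof of Theorem 3

Here $\boldsymbol X_t$ is the latent process that generated the data, $|\cdot|$ is the Euclidean norm, and $\sigma^2=\Sigma_{uu}\in[\sigma_-^2,\sigma_+^2]$. We first control the tethers by an exponential drift argument in the manner of Hajek (1982).

**Lemma 2.** *Suppose Assumption D. Let $\boldsymbol X'_t$ be a tether with $2\le J\le e^U$ proposals, following the data shifted by $\alpha\in\mathbb R$. Set $\boldsymbol e_t=\boldsymbol X'_t-\boldsymbol X_t-\alpha\boldsymbol 1$. There are constants $\theta>0$, $\gamma<1$ and $C_2\ge1$, depending only on $\sigma_\pm$ and $\tau$, such that, with $r_0=C_2U/\sqrt{\log J}$,*
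$$\mathbb Ee^{\theta|\boldsymbol e_t|}\le\gamma^te^{\theta|\alpha|\sqrt U}+\frac{e^{2\theta r_0}}{1-\gamma}.\tag{S3}$$
*Moreover, for every $u$ and all sufficiently large $t$,*
$$\mathbb P\big[|\boldsymbol e_t|>3r_0\big]\le Ce^{-\theta\sqrt U},\qquad \mathbb E\Big[\exp\Big(\frac{Ue_{u,t}^2}{72r_0^2}\Big);\,|\boldsymbol e_t|\le3r_0\Big]\le\sqrt2,\qquad \mathbb Ee_{u,t}^8\le C\Big(\frac{r_0^2}U\Big)^4.\tag{S4}$$

*Proof.* Condition on $\boldsymbol e=\boldsymbol e_{t-1}$. Let $\boldsymbol\xi_0$ be the next latent increment, $\boldsymbol\eta$ the measurement error, and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$ the proposal increments. Put $\boldsymbol z_j=\boldsymbol e+\boldsymbol\xi_j-\boldsymbol\xi_0-\boldsymbol\eta$. The tether chooses $j^*$ with probability proportional to $\exp(-|\boldsymbol z_j|^2/2\tau^2)$, and then $\boldsymbol e_t=\boldsymbol e+\boldsymbol\xi_{j^*}-\boldsymbol\xi_0$. Define
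$$V=|\boldsymbol z_{j^*}|^2-\min_j|\boldsymbol z_j|^2,\qquad Z=\max\{|\boldsymbol\eta|,|\boldsymbol\xi_0|,\dots,|\boldsymbol\xi_J|\},\qquad Q=13Z^2+V.$$
Summing over the values of $j^*$ gives $\mathbb Ee^{V/2\tau^2}\le J$. For $a=1/(4\max\{\sigma_+^2,\tau^2\})$, we have $\mathbb Ee^{aZ^2}\le(J+2)2^{U/2}$. Since $J\le e^U$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{\beta_0Q}\le e^{CU}$ for $\beta_0=a/26$. By Jensen's inequality,
$$\mathbb Ee^{\beta Q}\le e^{C_3\beta U},\qquad0\le\beta\le\beta_0.\tag{S5}$$

Suppose $|\boldsymbol e|\ge r_0$. Let $j'$ minimize $\boldsymbol e\cdot\boldsymbol\xi_j$ over $j\in1{:}J$, and put $D=\boldsymbol e\cdot(\boldsymbol\xi_0-\boldsymbol\xi_{j'})/|\boldsymbol e|$. Expanding $|\boldsymbol z_{j^*}|^2\le|\boldsymbol z_{j'}|^2+V$ gives
$$2\boldsymbol e\cdot\boldsymbol\xi_{j^*}\le2\boldsymbol e\cdot\boldsymbol\xi_{j'}+9Z^2+V.$$
Hence $|\boldsymbol e_t|^2\le|\boldsymbol e|^2-2|\boldsymbol e|D+Q$, and
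$$|\boldsymbol e_t|\le\frac{|\boldsymbol e_t|^2+|\boldsymbol e|^2}{2|\boldsymbol e|}\le|\boldsymbol e|-D+\frac Q{2r_0}.$$
The variable $D$ has the law of $s(\zeta_0+\max_{1\le j\le J}\zeta_j)$, where $s\in[\sigma_-,\sigma_+]$ and the $\zeta_j$ are independent standard normals. Its mean is at least $c_1\sqrt{\log J}$, and it is a $\sqrt2\sigma_+$-Lipschitz function of the $\zeta_j$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives
$$\mathbb Ee^{-2\theta D}\le\exp\big\{-2\theta c_1\sqrt{\log J}+4\theta^2\sigma_+^2\big\}.$$
For $\theta\le\beta_0$, Cauchy–Schwarz and (S5) now give
$$\mathbb Ee^{\theta(|\boldsymbol e_t|-|\boldsymbol e|)}\le\exp\Big\{-\theta\Big(c_1-\frac{C_3}{2C_2}\Big)\sqrt{\log J}+2\theta^2\sigma_+^2\Big\}.$$
Taking $C_2$ large and $\theta$ small makes this at most a constant $\gamma<1$.

Suppose instead that $|\boldsymbol e|<r_0$. Then $|\boldsymbol e_t|\le r_0+2Z\le r_0+\sqrt U+Q/\sqrt U$. We may take $C_2\ge1+C_3$, and we have $r_0\ge C_2\sqrt U$. So (S5) gives $\mathbb Ee^{\theta|\boldsymbol e_t|}\le e^{2\theta r_0}$.

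Removing the conditioning, $\mathbb Ee^{\theta|\boldsymbol e_t|}\le\gamma\,\mathbb Ee^{\theta|\boldsymbol e_{t-1}|}+e^{2\theta r_0}$, which proves (S3). For large $t$, this implies the first bound in (S4), and also $\mathbb E|\boldsymbol e_t|^8\le Cr_0^8$.

For the other two bounds, let $\boldsymbol\phi_0=\boldsymbol1/\sqrt U,\boldsymbol\phi_1,\dots,\boldsymbol\phi_{U-1}$ be the real orthonormal Fourier basis. It diagonalizes $\Sigma$, and its entries have squares at most $2/U$. Reversing the sign of the $\boldsymbol\phi_j$ coordinate, for any $j\ge1$, preserves the noise distributions, the norm and $\boldsymbol e_0=-\alpha\boldsymbol1$. It therefore preserves the law of $\boldsymbol e_t$.

An overall change of sign does not affect $|e_{u,t}|$. Thus, given the absolute Fourier coefficients of $\boldsymbol e_t$, the variable $|e_{u,t}|$ is distributed as the absolute value of a Rademacher sum with variance at most $2|\boldsymbol e_t|^2/U$. A Rademacher sum $\Xi$ with variance at most $v$ satisfies $\mathbb Ee^{\Xi^2/4v}\le\sqrt2$ and $\mathbb E\Xi^8\le105v^4$. This completes (S4). ∎

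*Proof of Theorem 3.* Take $C_0=\max\{b,\,576C_2^2/\sigma_-^2\}$, so that
$$\frac8{\sigma^2T}\le\frac U{72r_0^2}.\tag{S6}$$
Every $\ell^{\rm MC}_{u,n}$ is integrable, so finitely many times do not affect (5) or (6). Fix $u$, and take $n$ large enough that (S4) holds for all tethers at the launch time $t$ of the batch in use. All bounds below are uniform over such $u$ and $n$.

We write $y_j=y^*_{u,j}$, and $x^i_j$ for coordinate $u$ of replicate $i$ at time $j$. Let $\mathcal G$ be generated by the latent process, the data and the tethers. Given $\mathcal G$, the replicates are independent and identically distributed.

*Step 1: the density of a replicate.* Define
$$m=n-b-t,\qquad z_i=x^i_{n-b}-y_{n-b},\qquad\delta=\frac{y_{n-b}-X_{u,t}}{\sqrt T},\qquad\epsilon_k=\frac{e^{(k)}_{u,t}}{\sqrt T},$$
where $\boldsymbol e^{(k)}_t$ is the error of tether $k$. Given $\mathcal G$, the variable $z_i/\sqrt T$ has the density $\psi$ of the mixture
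$$\sum_k\pi_k\,\mathcal N\big[k+\epsilon_k-\delta,\ \sigma^2m/T\big].$$
Since $1\le m/T<2$, both $\psi$ and $|\psi'|$ are bounded by $C$. The variable $\delta$ is centered normal with bounded variance, and it is independent of the tether errors at time $t$.

Let $k^*\in-L{:}L$ be nearest to $\delta$, and let $F=\{|\delta|\le L,\ |\boldsymbol e_t^{(k^*)}|\le3r_0\}$. On $F$, the component $k^*$ alone gives
$$p:=\inf_{|v|\le1}\psi(v)\ge c\exp\big(-|\delta|-\epsilon_{k^*}^2/\sigma^2\big).$$
Condition on $\delta$ and apply (S4) and (S6). Using $L\ge\log M$ and $U\ge M$, we obtain
$$\mathbb E[p^{-8};F]\le C,\qquad\mathbb P[F^c]\le Ce^{-cL^2}+Ce^{-\theta\sqrt U}\le CM^{-8}.\tag{S7}$$
The last bound in (S4) and the geometric tails of $\pi$ also give $\mathbb E(z_i/\sqrt T)^8\le C$.

*Step 2: the nearest replicate.* Take a fixed group of $I_0\le\mathcal I$ replicates, and let $d$ be the minimum of $|z_i|/\sqrt T$ over the group. For $0<v\le1$, we have $\mathbb P[d>v\mid\mathcal G]\le e^{-2I_0pv}\le C(I_0pv)^{-8}$. By (S7),
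$$\mathbb P[d>v]\le C(I_0v)^{-8},\qquad0<v\le1.$$
Integration gives $\mathbb E[d^4;d\le1]\le CI_0^{-4}$. Cauchy–Schwarz gives $\mathbb E[d^4;d>1]\le(\mathbb Ed^8\,\mathbb P[d>1])^{1/2}\le CI_0^{-4}$. Therefore
$$\mathbb Ed^4\le CI_0^{-4}.\tag{S8}$$

*Step 3: proof of (5).* Define
$$W_i=\exp\Big\{-\sum_{j=n-b}^{n-1}\frac{(x^i_j-y_j)^2}{2\tau^2}\Big\},\qquad W_i^+=W_i\exp\Big\{-\frac{(x^i_n-y_n)^2}{2\tau^2}\Big\},\qquad\Lambda=\log\frac{\sum_iW_i}{\sum_iW_i^+}.$$
Then $\Lambda\ge0$ and $\ell^{\rm MC}_{u,n}=-\Lambda-\log(\sqrt{2\pi}\,\tau)$.

Consider the replicate attaining $d$ in a group. Its increments after time $n-b$ are independent of its selection. These increments, and those of $y$, are Gaussian with bounded variance. Hence (S8) gives
$$\Big\|\log\max_{i\in\text{group}}W_i^+\Big\|_2\le C\big(1+T/I_0^2\big).$$
Take $I_0=\min\{\mathcal I,\lceil\sqrt T\rceil\}$ and form $G=\lfloor\mathcal I/I_0\rfloor$ disjoint groups. By concavity of the logarithm,
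$$\Lambda\le\log_+\Big(\frac1G\sum_{i=1}^{\mathcal I}W_i\Big)-\frac1G\sum_{\text{groups}}\log\max_{i\in\text{group}}W_i^+.$$
Since $W_i\le e^{-z_i^2/2\tau^2}$ and $\psi\le C$, we have $\mathbb E[W_i\mid\mathcal G]\le C/\sqrt T$. Also $\mathcal I/G\le2I_0\le4\sqrt T$. As $(\log_+x)^2\le x$, the first term on the right is bounded in $L^2$. Thus
$$\|\Lambda\|_2\le C\big(1+T/\mathcal I^2\big).\tag{S9}$$
The settings (3) give $\log J\ge c\log M$, so $T/\mathcal I^2\le CU/(M^2\log M)$. Together with (S2), this proves (5).

*Step 4: proof of (6).* Along the stated sequence, $T\to\infty$, $M\to\infty$ and $\sqrt T/\mathcal I\to0$. Let $w(z)=\mathbb E[W_i\mid\mathcal G,z_i=z]$ and $\Phi=\int w(z)\,dz$. Define $w^+$ and $\Phi^+$ in the same way from $W_i^+$. Both $w$ and $w^+$ are at most $e^{-z^2/2\tau^2}$. Given $\mathcal G$, the variable $\sqrt T\,\mathcal I^{-1}\sum_iW_i$ therefore has mean
$$\int\psi(z/\sqrt T)\,w(z)\,dz=\psi(0)\Phi+O(T^{-1/2})$$
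and variance at most $C\sqrt T/\mathcal I$. The same holds for $W_i^+$, with $\Phi^+$ in place of $\Phi$.

Let $\Delta=(\Delta_1,\dots,\Delta_b)$ be the increments of $y$ from time $n-b$ to time $n$. The quantity $(2\pi\tau^2)^{-(b+1)/2}\Phi^+$ is the density of $y_{n-b:n}$ given $X_{u,n-b}$, integrated over the value of $X_{u,n-b}$. By translation invariance, it equals the density of $\Delta$. Similarly, $(2\pi\tau^2)^{-b/2}\Phi$ is the density of $\Delta_{1:b-1}$. In particular,
$$C\ge\Phi\ge\Phi^+\ge ce^{-C|\Delta|^2}.$$
By (S7), $1/\psi(0)$ is bounded in probability. It follows that $\Lambda-\log(\Phi/\Phi^+)\to0$ in probability. Both terms are bounded in $L^2$, by (S9) and the last display. Hence
$$\mathbb E\big|\ell^{\rm MC}_{u,n}-\log f(\Delta_b\mid\Delta_{1:b-1})\big|\to0,$$
uniformly over the $u$ and $n$ under consideration.

Finally, the $(u,n)$ term of $\ell^B$ is $\log f(\Delta_b\mid\Delta_{1:b-1},y_{n-b})$. As $n\to\infty$, the variance of $y_{n-b}$ diverges while its covariance with $\Delta$ stays bounded. The extra conditioning therefore changes the Gaussian conditional mean by $o(1)$ in $L^2$ and the conditional variance by $o(1)$. The conditional variances are at least $\tau^2$, so the two log densities differ by $o(1)$ in $L^1$. Averaging over $u$ and $n$ proves (6). ∎

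## S4 The unstable chain: Proofs of Theorem 4 and Proposition 2

Write (7) as $\boldsymbol X_n=A\boldsymbol X_{n-1}+\boldsymbol\xi_n$. The matrix $A$ is lower triangular, and its Euclidean and supremum operator norms are at most $\lambda+1$. For $0\le j<u$,
$$(A^m)_{u,u-j}=\binom mj\lambda^{m}(\rho/\lambda)^j.\tag{S10}$$

*Proof of Theorem 4.* Set
$$k=\Big\lceil\frac{12R}{\log\lambda}\Big\rceil,\qquad H=\Big\lfloor\frac{N\log\lambda}{12\log(\lambda+1)}\Big\rfloor.$$
If the constant in (8) is large enough, then $H\ge1$, $S\le N$, and
$$1+N^2\le\lambda^{N/12},\qquad UN(\lambda/\rho)^{k/2}\le\lambda^{N/12},\qquad2UMSNe^{-N^2/2}\le e^{-N}.\tag{S11}$$
Partition the times $N/2<n\le N$ into windows $\{t+1,\dots,t+H\}$, the last possibly shorter. The number of windows is bounded by a constant depending only on $\lambda$, and each has $t\ge N/3$. For $n$ in the window following $t$, say that a state $\boldsymbol x_t$ *reaches* $(u,n)$ if
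$$\big|(A^{n-t}\boldsymbol x_t)_u-y^*_{u,n}\big|\le\lambda^{N/6}.$$

*Step 1: a nearby particle has an ancestor that reaches the observation.* The filter generates at most $UMSN$ normal increments, each of variance at most $1$. By (S11), with probability at least $1-e^{-N}$, all have absolute value at most $N$. On this event, every stored path has $|\xi_{u,n}|\le SN\le N^2$, and so
$$\big|x_{u,n}-(A^{n-t}\boldsymbol x_t)_u\big|\le N^2\sum_{j<H}(\lambda+1)^j\le N^2\lambda^{N/12}.$$
If $|x_{u,n}-y^*_{u,n}|\le\lambda^{N/12}$, the first inequality in (S11) shows that the ancestor $\boldsymbol x_t$ reaches $(u,n)$.

*Step 2: reaching many observations is unlikely.* Call a set of $k$ pairs $(u_i,n_i)$ in one window *admissible* if either

1. the units $u_i$ are distinct, or
2. the units all equal some $u\ge k$, and the times $n_i$ are distinct.

Under the model, $(A^{n_i-t}\boldsymbol X_t)_{u_i}$ equals $(A^{n_i-1}\boldsymbol\xi_1)_{u_i}$ plus a term independent of $\boldsymbol\xi_1$. We select $k$ coordinates of $\boldsymbol\xi_1$ and condition on all other noise. The $k$ values are then an affine function of $k$ independent standard normals.

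In case 1, order the units increasingly and select $\xi_{u_1,1},\dots,\xi_{u_k,1}$. The coefficient matrix is triangular, with determinant $\prod_i\lambda^{n_i-1}$.

In case 2, select $\xi_{u-j,1}$ for $j\in0{:}k-1$. By (S10), the determinant is
$$\Big(\prod_i\lambda^{n_i-1}\Big)\,(\rho/\lambda)^{k(k-1)/2}\,\det\bigg[\binom{n_i-1}{j}\bigg]_{i\in1:k,\ j\in0:k-1}.$$
The last factor is an integer. It is a nonzero multiple of a Vandermonde determinant with distinct nodes, because $\binom mj$ is a polynomial in $m$ of degree exactly $j$. Its absolute value is therefore at least $1$.

Since $n_i-1\ge t\ge N/3$, in both cases the absolute determinant is at least $\{\lambda^{N/3}(\rho/\lambda)^{k/2}\}^k$. The joint density of the $k$ values is at most $(2\pi)^{-k/2}$ divided by this number. Reaching all $k$ pairs confines the values to a box of volume $(2\lambda^{N/6})^k$. Thus $\boldsymbol X_t$ reaches a given admissible set with probability at most
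$$\big\{\lambda^{-N/6}(\lambda/\rho)^{k/2}\big\}^k.$$

*Step 3: counting.* There are at most $(UN)^k$ admissible sets over all the windows. Apply Lemma 1 with $s=0$. By (S11) and the choice of $k$, the probability that some stored state reaches a whole admissible set is at most
$$M^{SN}\big\{UN\lambda^{-N/6}(\lambda/\rho)^{k/2}\big\}^k\le M^{SN}\lambda^{-kN/12}\le M^{SN}e^{-RN}\le e^{-N}.$$

Outside this event, each of the at most $M$ states at the start of a window reaches pairs in fewer than $k$ units. It also reaches fewer than $k$ pairs in each unit $u\ge k$. So at most $Mk^2$ pairs with $u\ge k$ are reached in each window. The units $u<k$ contain at most $kN$ pairs in total.

By Step 1, with probability at least $1-2e^{-N}$, at most $CMk^2+kN$ pairs with $n>N/2$ have a particle within $\lambda^{N/12}$. There are at least $UN/2$ pairs with $n>N/2$, and $k\le CR$. This proves (9). ∎

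*Proof of Proposition 2.* There is a $p=p(\lambda)>0$ such that $\mathbb P[|a+\zeta|\le1]\ge p$ whenever $\zeta$ is standard normal and $|a|\le\lambda+1$. Let $J=\lceil p^{-1}\log(100UN^2)\rceil$.

For (a), dedicate one path to each pair $(u,n)$. Let $\boldsymbol v_t$ be row $u$ of $A^{n-t}$, and put $z_t=\boldsymbol v_t\boldsymbol x_t/|\boldsymbol v_t|$. Since $\boldsymbol v_{t-1}=\boldsymbol v_tA$, a proposal has
$$z_t=\frac{|\boldsymbol v_{t-1}|}{|\boldsymbol v_t|}\,z_{t-1}+\zeta,\qquad\frac{|\boldsymbol v_{t-1}|}{|\boldsymbol v_t|}\le\lambda+1.$$
Starting from $z_0=0$, draw $J$ proposals at each step and keep one with $|z_t|\le1$. Each step fails with probability at most $e^{-pJ}$, and there are at most $UN^2$ steps in total. On success, $|x_{u,n}|=|z_n|\le1$. The width is at most $UNJ$.

For (b), draw $\lceil p^{-U}\log(100N)\rceil$ proposals per step and keep one with every coordinate in $[-1,1]$. Each proposal succeeds with probability at least $p^U$, so each step fails with probability at most $1/(100N)$.

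For (c), dedicate one path to each unit $u$, and keep one of $J$ proposals with $|x_u|\le1$. For (d), draw $J$ proposals and, separately for each unit, take a coordinate lying in $[-1,1]$. In both cases, the total failure probability is at most $UNe^{-pJ}\le0.01$.

On success, every $\ell^{\rm MC}_{u,n}$ is bounded in absolute value. Since $|\ell|=O(UN)$, as shown in Sec. 4, the final assertion follows. ∎
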